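# A Short Proof of the $L_p$ Approximation Rate for CNNs on Spheres

Claude

*Autonomous unpublished manuscript*

***Abstract*—Feng, Huang and Zhou proved that $J$ convolutional layers followed by two fully connected layers approximate functions in $W_p^r(\mathbb S^{d-1})$ at the rate $J^{-r/(d-1)}$, for all $r>0$ and $1\le p\le\infty$. Their argument quotes a Jackson estimate for filtered harmonic expansions and a cubature theorem with Marcinkiewicz–Zygmund inequalities. We give a short, self-contained proof that quotes neither. A truncated binomial series approximates the Poisson kernel with small relative error. One integration turns this into the required polynomial approximation, and Carathéodory's theorem discretizes the result. The depth, widths and parameter count are those of the original theorem, and the constants are explicit and independent of $p$.**

***Index Terms*—convolutional neural networks, approximation on spheres, Poisson kernel, Jackson inequality, Carathéodory's theorem.**

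## I. Introduction

In binary classification one seeks a real function whose sign predicts a label in $\{-1,1\}$. The function to be learned is often rough: for the hinge loss it is the Bayes rule, which takes only two values. It is therefore natural to measure approximation in $L_p$ and to allow any regularity index $r>0$. Feng, Huang and Zhou [8, Theorem 1] obtained such an estimate for **deep convolutional neural networks** (CNNs) on the unit sphere $\mathbb S^{d-1}\subset\mathbb R^d$. This paper proves their theorem from textbook facts.

We first recall the network. Fix a filter length $S$, put $d_j=d+jS$, and let $\sigma(u)=\max\{u,0\}$ act componentwise. A filter $w^{(j)}$ supported in $\{0,\dots,S\}$ acts by convolution through the $d_j\times d_{j-1}$ matrix $T^{(j)}=(w^{(j)}_{i-k})_{i,k}$. Starting from $h^{(0)}(x)=x$, the convolutional layers are

$$h^{(j)}(x)=\sigma\big(T^{(j)}h^{(j-1)}(x)-b^{(j)}\big),\qquad j=1,\dots,J.$$

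They are followed by the **downsampling** $\mathfrak D_d(v)=(v_{id})_{i=1}^{\lfloor d_J/d\rfloor}$ and two fully connected layers of widths $\mathcal D_1,\mathcal D_2$:

$$h^{(J+1)}=\sigma\big(F^{(J+1)}\mathfrak D_d(h^{(J)})-b^{(J+1)}\big),\qquad h^{(J+2)}=\sigma\big(F^{(J+2)}h^{(J+1)}-b^{(J+2)}\big).$$

An **output function** is $c\cdot h^{(J+2)}-A$ with $c\in\mathbb R^{\mathcal D_2}$ and $A\in\mathbb R$. Free parameters are counted as in [7], [8]: a shared value counts once, and prescribed entries (zeros, ones and equally spaced knots) do not count.

## II. Main Results

### A. Rates of approximation in $L_p$

The following is Theorem 1 of [8], with explicit constants. The Sobolev norm is recalled in Section III.

*Theorem 1:* Let $d\ge3$, $2\le S\le d$, $r>0$, $1\le p\le\infty$ and $\hat c_d=2d^{d+1}$. For an integer $J\ge\hat c_d/(S-1)$, set

$$\gamma=\frac{d+3+r}{2(d-1)},\qquad N=\left\lceil\Big(\frac{(S-1)J}{\hat c_d}\Big)^{\gamma}\right\rceil,\qquad \mathcal D_2=\Big\lfloor\frac{d+JS}{d}\Big\rfloor,\qquad \mathcal D_1=(2N+3)\mathcal D_2 .$$

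For every $f\in W_p^r(\mathbb S^{d-1})$, some network with these sizes has an output function $\Phi$ such that

$$\|f-\Phi\|_p\le C\|f\|_{W_p^r}\,J^{-\frac r{d-1}},\qquad C=2^r\big(4^d+2^dd^{\,r+4}\big)\Big(\frac{\hat c_d}{S-1}\Big)^{\frac r{d-1}},\tag{1}$$

and its number of free parameters satisfies

$$\mathcal N\le(3S+5)J^{\max\{1,\gamma\}}+5.\tag{2}$$

The proof also shows that the first fully connected layer can be narrower.

*Corollary 1:* If $0\le\nu\le d-1$ and $\nu<r$, then Theorem 1 holds with $\gamma=\frac{d+3+r-\nu}{2(d-1)}$ and a constant $C$ depending only on $d,r,\nu,S$.

For $d\ge6$, the choice $\nu=\max\{0,r-d+5\}$ makes (2) linear in $J$ whenever $r\le2d-6$. Theorem 1 gives this only for $r\le d-5$.

### B. Discussion

The case $p=\infty$ was first studied in [7], where random sampling led to a slower rate. The argument in [8] is the only earlier proof of Theorem 1 that we know. The later work [10], on Sobolev norms and higher powers of ReLU, again uses cubature and splines.

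Two substantial results are quoted in [8]. The first is the $L_p$ error bound for a smoothly truncated harmonic expansion. Its standard derivation combines the boundedness of Cesàro means, summation by parts and the spherical Jackson inequality [13, Lemma 2.1]. The Jackson inequality needs a proof of its own; see [14] for an approach through Boolean sums of positive operators. The second is the cubature theorem of Brown and Dai [3], with its comparison of discrete and continuous $L_p$ norms. Table I shows what replaces them.

**TABLE I. Ingredients of the two proofs**

| Step | Proof in [8] | This paper |
|---|---|---|
| Polynomial approximation | Quoted error and norm bounds for filtered expansions | Binomial series and one integration (Lemmas 1, 2) |
| Discretization | Kernel factorization and quoted cubature | Carathéodory's theorem (Lemma 3) |
| Size of coefficients | Marcinkiewicz–Zygmund inequalities, with $p=\infty$ treated separately | Automatic from convexity |
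| Network | Quoted convolutional factorization | Same construction with one factor per layer (Lemma 4) |

Several ideas are borrowed. The network construction is due to Zhou [15], [16] and Fang, Feng, Huang and Zhou [7]. The use of Markov's inequality and linear interpolation, and the balance between the parameters, follow [8]. Lemma 3 is the usual convexity argument behind Tchakaloff's theorem [2]. Writing fractional integrals through the Poisson kernel is classical; see [5] for the sphere. Approximating a convolution by approximating its kernel goes back to Favard, and [12] is a recent spherical example. Integrating approximants over a parameter is used, for instance, in [4]. The truncated series of $(1-\zeta)^{-1/2}$ appears in Landau's work on bounded power series [9].

What we have not found elsewhere is the relative error bound (4) for the Poisson kernel and its use to prove a Jackson estimate on the sphere. Since the Poisson kernel is positive with mass one, a relative bound controls every $L_p$ norm at once, and no localization estimate is needed.

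Our directions $z_j$ depend on $f$, unlike cubature nodes. The theorem allows this, since the filters count as free parameters. The learning rates in [8, Theorems 2 and 3] take the decay of the approximation error as a hypothesis, and we do not reprove them.

## III. Estimates for the Approximation Error

### A. Spherical harmonics and the Poisson kernel

Norms on $\mathbb S^{d-1}$ refer to the normalized surface measure $\mu$. Let $\mathcal H_k^d$ be the space of homogeneous harmonic polynomials of degree $k$. An integrable function on the sphere is determined by its integrals against these polynomials, because they span a dense subspace of $C(\mathbb S^{d-1})$ [1, Ch. 5].

Let $\Delta_0$ be the Laplace–Beltrami operator. A function $f\in L_p$ belongs to $W_p^r(\mathbb S^{d-1})$ if $g=(I-\Delta_0)^{r/2}f$ lies in $L_p$, and then $\|f\|_{W_p^r}=\|g\|_p$. The relation between $f$ and $g$ means that

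$$\int fY\,d\mu=\big(1+k(k+d-2)\big)^{-r/2}\int gY\,d\mu,\qquad Y\in\mathcal H_k^d,\ k\ge0.\tag{3}$$

For $K\in C[-1,1]$, write $(K\star g)(x)=\int K(\langle x,y\rangle)g(y)\,d\mu(y)$. The Poisson kernel is

$$P_\rho(\cos\varphi)=\frac{1-\rho^2}{|1-\rho e^{i\varphi}|^{d}},\qquad 0\le\rho<1.$$

Poisson's integral formula [1, Ch. 1] gives $(P_\rho\star Y)(x)=Y(\rho x)=\rho^kY(x)$ for $Y\in\mathcal H_k^d$. In particular $P_\rho\star1=1$. Since $P_\rho>0$, Jensen's inequality yields $\|P_\rho\star g\|_p\le\|g\|_p$ for $1\le p\le\infty$.

Fix $n\in\mathbb N$. Let $q$ be the Taylor polynomial of degree $n-1$ of $(1-\zeta)^{-1/2}$ at $0$, and define

$$Q_\rho(\cos\varphi)=(1-\rho^2)\,|q(\rho e^{i\varphi})|^{2d}.$$

The right side is an even trigonometric polynomial of degree at most $d(n-1)$. Thus $Q_\rho$ is an algebraic polynomial of degree less than $dn$, whose coefficients are polynomials in $\rho$.

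*Lemma 1:* For $0\le\rho<1$, we have on $[-1,1]$

$$|P_\rho-Q_\rho|\le4^d\rho^nP_\rho\qquad\text{and}\qquad|Q_\rho''|\le2^dd^4n^{d+3}.\tag{4}$$

*Proof:* By the choice of $q$, the function

$$\varepsilon(\zeta)=1-(1-\zeta)^{1/2}q(\zeta),\qquad|\zeta|<1,$$

has no Taylor terms of degree below $n$. Its remaining coefficients are positive. Indeed, $q$ has positive coefficients and degree below $n$, while every coefficient of $(1-\zeta)^{1/2}$ after the constant term is negative. Letting $\zeta\uparrow1$ shows that the coefficients of $\varepsilon$ sum to $1$. Hence $|\varepsilon(\zeta)|\le|\zeta|^n$. With $\zeta=\rho e^{i\varphi}$, the binomial theorem now gives

$$\Big|\frac{Q_\rho(\cos\varphi)}{P_\rho(\cos\varphi)}-1\Big|=\Big||1-\varepsilon(\zeta)|^{2d}-1\Big|\le\big|(1-\varepsilon(\zeta))^{2d}-1\big|\le4^d\rho^n .$$

Next, $q^2$ has degree below $2n$, and its coefficients lie in $[0,1]$ by comparison with $(1-\zeta)^{-1}$. So $|q(\zeta)|^2\le\min\{2n,(1-\rho)^{-1}\}$, and

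$$0\le Q_\rho\le2\min\{2n,(1-\rho)^{-1}\}^{d-1}\le2^dn^{d-1}.\tag{5}$$

Markov's inequality [6, Ch. 4] states that $\|R'\|_\infty\le(\deg R)^2\|R\|_\infty$ for a polynomial $R$ on $[-1,1]$. Applying it twice gives the bound on $Q_\rho''$. ∎

*Lemma 2:* For $r>0$ and $n\in\mathbb N$, there is a real polynomial $K$ of degree less than $dn$ with $\|K''\|_\infty\le2^dd^{\,r+4}n^{d+3}$ such that, for $1\le p\le\infty$, $f\in W_p^r(\mathbb S^{d-1})$ and $g=(I-\Delta_0)^{r/2}f$,

$$\|f-K\star g\|_p\le4^dn^{-r}\|g\|_p.\tag{6}$$

*Proof:* Factor $1+k(k+d-2)=(k+\alpha)(k+\beta)$, where $\alpha+\beta=d-2$ and $\alpha\beta=1$. These numbers are $(1\pm i\sqrt3)/2$ if $d=3$, and are positive if $d\ge4$. In both cases their real parts are at least $1/d$. Multiplying Euler's integrals $z^{-r/2}=\Gamma(r/2)^{-1}\int_0^\infty v^{r/2-1}e^{-zv}dv$ for $z=k+\alpha$ and $z=k+\beta$, we obtain

$$\big(1+k(k+d-2)\big)^{-r/2}=\int_0^\infty\omega(u)e^{-ku}\,du,\tag{7}$$

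where

$$\omega(u)=\frac1{\Gamma(r/2)^2}\int_0^u\big(v(u-v)\big)^{r/2-1}e^{-\alpha v-\beta(u-v)}\,dv .$$

This function is real; for $d=3$, substitute $v\mapsto u-v$. The beta integral gives

$$|\omega(u)|\le u^{r-1}e^{-u/d}/\Gamma(r).\tag{8}$$

It follows that

$$f=\int_0^\infty\omega(u)\,(P_{e^{-u}}\star g)\,du,$$

because the integral converges absolutely in $L_p$ and, by (3) and (7), both sides have the same integral against every spherical harmonic.

Define $K=\int_0^\infty\omega(u)Q_{e^{-u}}\,du$. Since $\int_0^\infty|\omega|\le d^{\,r}$, the bound on $K''$ follows from (4). By (4) we also have $|(P_\rho-Q_\rho)\star g|\le4^d\rho^nP_\rho\star|g|$ pointwise. Therefore

$$\|f-K\star g\|_p\le\frac{4^d\|g\|_p}{\Gamma(r)}\int_0^\infty u^{r-1}e^{-nu}\,du=4^dn^{-r}\|g\|_p.\qquad∎$$

### B. Proof of Theorem 1

It remains to write $K\star g$ as a short sum of ridge functions and to pass from that sum to a network. We use Carathéodory's theorem [11, Sec. 17]: the convex hull of a compact set $E$ in a finite-dimensional real vector space $V$ is compact, and each of its points is a convex combination of at most $\dim V+1$ points of $E$.

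*Lemma 3:* Let $K$ be a real polynomial of degree less than $\ell$, let $g\in L_1(\mathbb S^{d-1})$, and put $m=2\ell^{d-1}$. There are $z_1,\dots,z_m\in\mathbb S^{d-1}$ and $c_1,\dots,c_m\in\mathbb R$ such that

$$K\star g=\sum_{j=1}^mc_jK(\langle z_j,\cdot\rangle),\qquad\sum_{j=1}^m|c_j|\le\|g\|_1.\tag{9}$$

*Proof:* We may assume $\|g\|_1=1$. Let $V$ consist of the restrictions to the sphere of polynomials of degree less than $\ell$. Since $x_d^2=1-x_1^2-\dots-x_{d-1}^2$ there, $V$ is spanned by the monomials of degree less than $\ell$ in which $x_d$ has exponent $0$ or $1$. Hence $\dim V\le\ell^{d-1}+(\ell-1)^{d-1}<m$.

The function $K\star g$ is an average, under the probability measure $|g|\,d\mu$, of elements of the compact set $E=\{\pm K(\langle y,\cdot\rangle):y\in\mathbb S^{d-1}\}\subset V$. It therefore lies in the convex hull of $E$, and is a convex combination of $m$ elements of $E$. ∎

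The next lemma is proved in Appendix A.

*Lemma 4:* Let $z_1,\dots,z_m\in\mathbb S^{d-1}$, $c_1,\dots,c_m\in\mathbb R$, $S\ge2$, $J\ge md$ and $N\in\mathbb N$. Let $\Lambda\in C[-1,1]$ be affine between consecutive multiples of $1/N$. Then $\sum_{j=1}^mc_j\Lambda(\langle z_j,\cdot\rangle)$ is an output function on $\mathbb S^{d-1}$ of a network with $J$ convolutional layers, widths $\mathcal D_2=\lfloor(d+JS)/d\rfloor$ and $\mathcal D_1=(2N+3)\mathcal D_2$, and

$$\mathcal N\le(3S+2)J+m+2N+4.\tag{10}$$

*Proof of Theorem 1:* Put

$$\kappa=\frac{(S-1)J}{\hat c_d}\ge1,\qquad n=\lfloor\kappa^{1/(d-1)}\rfloor,\qquad m=2(dn)^{d-1}.$$

Then $md\le2d^d\kappa=(S-1)J/d\le J$ and $N^2\ge n^{d+3+r}$.

Take $K$ and $g$ from Lemma 2, and $z_j,c_j$ from Lemma 3 with $\ell=dn$. Let $\Lambda$ be the piecewise linear interpolant of $K$ at the multiples of $1/N$. The usual error bound for linear interpolation gives

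$$\|K-\Lambda\|_\infty\le\frac{\|K''\|_\infty}{8N^2}\le2^dd^{\,r+4}n^{-r}.$$

By Lemma 4, $\Phi=\sum_jc_j\Lambda(\langle z_j,\cdot\rangle)$ is an output function of a network of the required sizes. From (6), (9) and $\|g\|_1\le\|g\|_p$,

$$\|f-\Phi\|_p\le\|f-K\star g\|_p+\|g\|_1\|K-\Lambda\|_\infty\le\big(4^d+2^dd^{\,r+4}\big)n^{-r}\|f\|_{W_p^r}.$$

Since $n\ge\frac12\kappa^{1/(d-1)}$, this proves (1). Finally, $m\le J$, and $2\kappa\le J$ gives $N\le2\kappa^{\max\{1,\gamma\}}\le J^{\max\{1,\gamma\}}$. So (10) implies (2). ∎

### C. Proof of Corollary 1

*Proof of Corollary 1:* Since $(1-e^{-u})^{-1}\le1+1/u$, the bound (5) gives

$$\|Q_{e^{-u}}\|_\infty\le2(2n)^{d-1-\nu}(1+1/u)^\nu .$$

By (8) and $\nu<r$, the function $|\omega(u)|(1+1/u)^\nu$ is integrable on $(0,\infty)$. Markov's inequality then yields $\|K''\|_\infty\le C_{d,r,\nu}\,n^{d+3-\nu}$. The new value of $\gamma$ ensures $N^2\ge n^{d+3+r-\nu}$, so $\|K-\Lambda\|_\infty\le C_{d,r,\nu}\,n^{-r}$. The rest of the proof of Theorem 1 is unchanged. ∎

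## IV. Conclusion

The approximation theorem of Feng, Huang and Zhou follows from a pointwise estimate for the Poisson kernel, a dimension count and the known network construction. One argument covers all $r>0$ and all $1\le p\le\infty$. It gives explicit constants and also permits a narrower fully connected layer.

## Appendix A. Construction of the Network

We follow [7], [15], [16]. Because $J\ge md$, one polynomial factor per layer suffices.

*Proof of Lemma 4:* Define a sequence $W$ supported in $\{0,\dots,md-1\}$ by $W_{jd-k}=(z_j)_k$ for $1\le j\le m$ and $1\le k\le d$. The real polynomial $\sum_iW_i\zeta^i$ has degree less than $J$. It is therefore a product of $J$ real polynomials of degree at most $2$, constant factors being allowed. Take their coefficient sequences as the filters $w^{(1)},\dots,w^{(J)}$, and put $v^{(j)}(x)=T^{(j)}\cdots T^{(1)}x$. Multiplying polynomials convolves their coefficients, so

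$$v^{(J)}(x)_{jd}=\sum_{k=1}^dW_{jd-k}\,x_k=\langle z_j,x\rangle,\qquad 1\le j\le m.$$

Here $m\le\mathcal D_2$, so downsampling retains all these entries.

Let $B_0=0$ and $B_j=\max_{x\in\mathbb S^{d-1}}\|v^{(j)}(x)\|_\infty$ for $1\le j\le J$. Writing $\mathbf 1$ for a vector of ones, choose

$$b^{(j)}=B_{j-1}T^{(j)}\mathbf 1-B_j\mathbf 1 .$$

By induction, the argument of $\sigma$ in layer $j$ is the nonnegative vector $v^{(j)}+B_j\mathbf 1$, which thus equals $h^{(j)}$. Rows $S+1,\dots,d_j-S$ of $T^{(j)}$ each contain the whole filter, so the corresponding entries of $b^{(j)}$ coincide. Each layer therefore uses $S+1$ filter parameters and at most $2S+1$ bias parameters.

Put $t_i=-1+(i-2)/N$ for $1\le i\le2N+3$. On $[-1,1]$ we can write

$$\Lambda(t)=\sum_{i=1}^{2N+1}\theta_i\,\sigma(t-t_i).$$

To do so, take $\theta_1=N\Lambda(-1)$, and for $i=2,\dots,2N+1$ in turn choose $\theta_i$ to match the slope on $[t_i,t_{i+1}]$. With $B=\|\Lambda\|_\infty$, define the fully connected layers by

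$$h^{(J+1)}_{j,i}=\sigma\big(h^{(J)}_{jd}-B_J-t_i\big),\qquad h^{(J+2)}_j=\sigma\Big(\sum_{i=1}^{2N+1}\theta_i\,h^{(J+1)}_{j,i}+B\Big),$$

where $1\le j\le\mathcal D_2$ and, in the first layer, $1\le i\le2N+3$. For $j\le m$ this gives $h^{(J+2)}_j(x)=\Lambda(\langle z_j,x\rangle)+B$. The choices $c=(c_1,\dots,c_m,0,\dots,0)$ and $A=B\sum_jc_j$ produce the required output.

Besides the at most $(3S+2)J$ convolutional parameters, we have used the $2N+1$ numbers $\theta_i$, the $m$ numbers $c_j$, and $B_J,B,A$. This proves (10). ∎

## References

[1] S. Axler, P. Bourdon, and W. Ramey, *Harmonic Function Theory*, 2nd ed., Springer, 2001.

[2] C. Bayer and J. Teichmann, "The proof of Tchakaloff's theorem," Proc. Amer. Math. Soc., vol. 134, pp. 3035–3040, 2006.

[3] G. Brown and F. Dai, "Approximation of smooth functions on compact two-point homogeneous spaces," J. Funct. Anal., vol. 220, pp. 401–423, 2005.

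[4] E. Carneiro and J. D. Vaaler, "Some extremal functions in Fourier analysis, III," Constr. Approx., vol. 31, pp. 259–288, 2010.

[5] P. L. De Nápoli and P. R. Stinga, "Fractional Laplacians on the sphere, the Minakshisundaram zeta function and semigroups," arXiv:1709.00448, 2017.

[6] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*, Springer, 1993.

[7] Z. Fang, H. Feng, S. Huang, and D. X. Zhou, "Theory of deep convolutional neural networks II: Spherical analysis," Neural Networks, vol. 131, pp. 154–162, 2020.

[8] H. Feng, S. Huang, and D. X. Zhou, "Generalization analysis of CNNs for classification on spheres," IEEE Trans. Neural Netw. Learn. Syst., vol. 34, pp. 6200–6213, 2023.

[9] E. Landau, "Abschätzung der Koeffizientensumme einer Potenzreihe," Arch. Math. Phys. (3), vol. 21, pp. 42–50 and 250–255, 1913.

[10] G. Lei, Z. Lei, L. Shi, C. Zeng, and D. X. Zhou, "Solving PDEs on spheres with physics-informed convolutional neural networks," arXiv:2308.09605, 2023.

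[11] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[12] A. Solyanik, "On best approximation and estimates of Bohr–Favard type on the sphere for functions with bounded Laplacian," arXiv:2610.14811, 2026.

[13] H. Wang and I. H. Sloan, "On filtered polynomial approximation on the sphere," arXiv:1509.03792, 2015.

[14] Y. Wang and F. Cao, "Approximation by Boolean sums of Jackson operators on the sphere," arXiv:1409.3923, 2014.

[15] D. X. Zhou, "Universality of deep convolutional neural networks," Appl. Comput. Harmon. Anal., vol. 48, pp. 787–794, 2020.

[16] D. X. Zhou, "Theory of deep convolutional neural networks: Downsampling," Neural Networks, vol. 124, pp. 319–327, 2020.
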